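# Nearly maximal inverse participation ratios for most Laplacian eigenvectors on some regular expanders of large girth

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a large random regular graph, the inverse participation ratio (IPR) of a typical Laplacian eigenvector is found to be close to $3$. We show that large girth and a spectral gap do not imply any power saving over the trivial bound $\mathrm{IPR}\le n$, even for a typical eigenvector. For every degree $z\ge4$ and every $\epsilon>0$ we construct $z$-regular expanders on $n$ vertices, with girth of order $\log n$, such that every orthonormal eigenbasis contains at least $(1-\epsilon)n$ vectors with $\mathrm{IPR}\ge n^{1-\epsilon}$. If the girth is only required to be at least $\log\log n$, the bound improves to $n/(\log n)^C$, with $C$ depending on $z$ and $\epsilon$. These graphs are quantum ergodic. Earlier constructions of large girth gave a large IPR for a vanishing fraction of the eigenvectors.

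## 1. Introduction

A wave on a lattice may spread over all $n$ sites or be trapped near a few of them. The inverse participation ratio distinguishes the two cases: it is of order one in the first and of order $n$ in the second. Regular graphs are a convenient setting in which to ask what geometry alone says about this number, since all sites have the same coordination and there is no disorder potential.

Clark and Del Maestro [1] diagonalized the Laplacian on large samples of random regular graphs. They found that the IPR clusters around $3$, explained this value by an average over a sphere, and traced large fluctuations to a few localized modes. Rigorous work supports this picture. Backhausz and Szegedy [2] proved that the entries of eigenvectors are approximately Gaussian, Huang and Yau [3] proved complete delocalization at every fixed degree, and He, Huang and Wang [4] recently compared the fourth moments of bulk eigenvectors with those of Gaussian waves.

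It is natural to ask how much survives when randomness is replaced by its two main geometric consequences, few short cycles and a spectral gap. Brooks and Lindenstrauss [5] showed that large girth prevents strong localization, and the $\ell^p$ estimates of Brooks and Le Masson [6] give $\mathrm{IPR}=O(n/g^2)$ at girth $g$. With a spectral gap as well, Anantharaman and Le Masson [7] proved quantum ergodicity: most eigenvectors give any prescribed set of vertices its fair share of mass.

In the other direction, Ganguly and Srivastava [8] built graphs of large girth with localized eigenvectors. The closest work to ours is by Alon, Ganguly and Srivastava [9]. They obtained near-Ramanujan graphs of logarithmic girth with $\Omega(n^{1-4\alpha}\log n)$ eigenvectors supported on $O(n^\alpha)$ vertices; see also [10]. These modes can dominate the mean IPR, but they form a vanishing fraction of a basis. This leaves open whether girth and expansion force a *typical* eigenvector to have an IPR near $3$, or at least below $n^{1-c}$.

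We show that they do not, for any degree $z\ge4$. We attach many small random resonators to an expander, in such a way that an extended eigenvector cannot avoid exciting one of them.

Section 2 fixes notation and lists the results we quote. Section 3 states the theorem. Section 4 shows how resonators produce peaks, and Section 5 builds the graphs and completes the proof. Section 6 discusses the limits of the result. Two appendices contain the longer calculations.

## 2. The Graph Laplacian

Let $G$ be a simple $z$-regular graph on $n$ vertices with adjacency matrix $A$, and put $q=z-1$. The Laplacian $L=z-A$ has the same eigenvectors as $A$. We use the word *energy* for the spectral parameter of $A$. We say that $G$ has *gap* $\kappa$ if it is connected and the nonzero eigenvalues of $L$ lie in $[\kappa,2z-\kappa]$. Eigenvectors are real, and $\|\mathbf x\|_S$ is the $\ell^2$ norm of the restriction of $\mathbf x$ to $S$.

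We use three known results.

**Quantum ergodicity** ([7]; in this form [11, Theorem 1]). Take $z$-regular graphs with a fixed gap and girth tending to infinity. On each, take any orthonormal eigenbasis $(\mathbf x_j)$ and any vertex set $T$. Then
$$\frac1n\sum_j\big(\|\mathbf x_j\|_T^2-|T|/n\big)^2\to0.\tag{1}$$
By the Kesten–McKay law, all but $o(n)$ energies of such graphs lie in the band $[-2\sqrt q,2\sqrt q]$.

**Friedman's theorem** [12]. Fix $z'\ge3$. With probability $1-O(1/N)$, the union of $z'$ independent uniform perfect matchings on $N$ points has all nontrivial adjacency eigenvalues at most $2\sqrt{z'-1}+1$ in modulus.

**Matrix Bernstein inequality** [13]. Let $X_i$ be independent, centered, symmetric $n\times n$ matrices with $\|X_i\|\le b$ and $\|\sum\mathbb EX_i^2\|\le\sigma^2$. Then $\mathbb P(\|\sum X_i\|\ge t)\le2n\exp(-t^2/(2\sigma^2+2bt/3))$.

We also use the *switching* of Erdős and Sachs [14], which replaces edges $uv,u'v'$ by $uv',u'v$. Suppose the two edges are at distance at least $g$. Then a new cycle shorter than $g$ must use both new edges, and its length is the sum of the lengths of an old cycle through $uv$ and an old cycle through $u'v'$.

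## 3. The Inverse Participation Ratio

For a unit vector $\mathbf x$, set
$$\mathrm{IPR}(\mathbf x)=n\sum_ux_u^4,\qquad\text{so that}\qquad n\|\mathbf x\|_\infty^4\le\mathrm{IPR}(\mathbf x)\le n.$$

**Theorem 1.** *For every $z\ge4$ there is $\kappa>0$, and for every $\epsilon>0$ there is $C=C(z,\epsilon)$, with the following property. Let $g\ge C$ be an integer and let $e^{Cg}\le n_0\le\exp(e^g)$. There is a simple $z$-regular graph on $n\in[n_0/2,n_0]$ vertices, with girth at least $g$ and gap $\kappa$, such that in every orthonormal eigenbasis at least $(1-\epsilon)n$ vectors satisfy*
$$\|\mathbf x\|_\infty\ge e^{-Cg},\qquad\mathrm{IPR}(\mathbf x)\ge ne^{-4Cg}.$$

**Corollary 2.** *Fix $z\ge4$ and $\epsilon>0$. For each of the following statements there are arbitrarily large $z$-regular graphs with gap $\kappa(z)$ for which it holds in every orthonormal eigenbasis. The constants $c,C$ depend on $z$ and $\epsilon$.*

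1. *The girth is at least $c\log n$, and at least $(1-\epsilon)n$ eigenvectors have $\mathrm{IPR}\ge n^{1-\epsilon}$.*
2. *The girth is at least $\log\log n$, and at least $(1-\epsilon)n$ eigenvectors have $\mathrm{IPR}\ge n/(\log n)^C$.*
3. *The girth tends to infinity, and all but $o(n)$ eigenvectors have $\mathrm{IPR}=n^{1-o(1)}$.*

For the first statement take $n_0=e^{C'g}$ with $C'$ large. For the second take $n_0=\exp(e^g)$. The third follows from the first by letting $\epsilon$ tend to zero slowly.

The idea comes from scattering theory. A wave of unit amplitude at the entrance of a resonator stores a mass $\gamma$ inside it, where $\gamma$ is essentially the Wigner delay time. For disordered chains, $\mathbb P(\gamma>X)$ decays only like $1/X$ [15], and delay times are known to reflect eigenfunction intensities [16]. An extended eigenvector has intensity about $1/n$ at each of nearly $n$ resonators, so one of them should store a mass of nearly one. The difficulty is that the eigenvector itself depends on the resonators. We therefore design a resonator whose delay time keeps its heavy tail after conditioning on what the rest of the graph can detect.

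Below, $\delta>0$ is a small number that will be fixed in terms of $z$ and $\epsilon$. Constants $c,C$ depend only on $z$ and $\delta$, while $c_z,C_z$ depend only on $z$. The integer $g$ is large, and $o(1)$ refers to $g\to\infty$.

## 4. Analysis of Resonant Peaks

### 4.1 Resonators

Put $\ell=3g$. A *plug* consists of three complete $q$-ary trees of depth $\ell$ whose leaves are identified in threes, one from each tree, so that the girth is at least $g$. This is a three-sheeted form of the paired trees of [8, 9].

To see that plugs exist, choose the identification that lexicographically minimizes the numbers of cycles of lengths $3,4,\dots$. A shortest cycle contains an edge from a leaf to its parent. Since $q^{3g}>z^{g+3}$, the same tree has another such edge at distance at least $g$. If the cycle were shorter than $g$, switching these two edges would contradict minimality. Each leaf of a plug has degree $3$, so it has a spare half-edge when $z\ge4$.

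A *circuit* $R$ is a tree with root $o$, together with some additional, pairwise disjoint, oriented *closing edges*. We require that the girth is at least $g$ and that the closing edges are at distance at least $g$ from $o$. All degrees must be at most $z$, counting one extra input half-edge at $o$. A *configuration* gives each closing edge a flux, either $0$ or $2\pi/3$.

The corresponding *resonator* is built on $R\times\mathbb Z_3$. An edge $uu'$ lifts to the edges $(u,j)(u',j)$, or to $(u,j)(u',j+1)$ if it carries nonzero flux. For each unit of degree missing at $u$, add a plug and join the root of its $j$th tree to $(u,j)$. In every configuration the resonator has girth at least $g$, and the three copies of $o$ are at mutual distance at least $g$.

A resonator is placed in a graph by joining the copies of $o$ to a *triple* of vertices lying outside all resonators. The only other edges that leave it start at plug leaves.

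Its *hidden space* consists of the functions that equal $\sqrt{2/3}\,\mathrm{Re}(\psi_ue^{2\pi ij/3})$ at $(u,j)$, have the same form on each non-leaf level of the $j$th tree of each plug (with one coefficient per plug and level), and vanish elsewhere. The three contributions cancel at every plug leaf. Hence the hidden space is coupled to the rest of the graph only through the triple.

The compression of $A$ to the hidden space is a Hermitian operator $H$ on the coefficients $\psi$. Let $\Pi\mathbf x\in\mathbb C$ be the corresponding coefficient of the mean-zero part of $\mathbf x$ on the triple. If $A\mathbf x=\lambda\mathbf x$, the hidden component of $\mathbf x$ satisfies $(\lambda-H)\psi=(\Pi\mathbf x)\delta_o$. Define
$$m(E)=\langle\delta_o,(E-H)^{-1}\delta_o\rangle=\tan\phi(E),\qquad\gamma(E)=|\phi'(E)|=\frac{|m'(E)|}{1+m(E)^2},$$
with $\phi$ taken modulo $\pi$. By the spectral theorem there is $w\in\mathbb C$ such that
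$$\Pi\mathbf x=w\cos\phi(\lambda),\qquad\psi_o=w\sin\phi(\lambda),\qquad\|\psi\|^2\ge\gamma(\lambda)|w|^2.\tag{2}$$
The inequality is an equality off the spectrum of $H$. At a pole of $m$ it holds because the residue is $1/\gamma(\lambda)$.

The next proposition is proved in Appendix A.

**Proposition 3.** *There are a constant $C_0\ge4$ and, for each large $g$, a set $\mathcal G\subset[-2\sqrt q,2\sqrt q]$ with the following properties. The set $\mathcal G$ is a union of $O(g)$ closed intervals, and its complement in the band has measure at most $\delta$.*

*Suppose that $e^{C_0g}\le\Gamma\le n^{1/C_0}$ and $n\le\exp(e^g)$. There is a circuit with at most $e^{C_0g}$ vertices, not depending on $n$, together with a random configuration and an event $\mathcal C$ of probability at least $1-n^{-2}$. For all but finitely many $E\in\mathcal G$ there is a random variable $\mathcal L$, on the same probability space, such that:*

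1. *$\mathbb P(\phi(E)\in J)\le n^{-2}$ for every arc $J$ of length $n^{-10}$;*
2. *some function $\hat\phi$ of $\mathcal L$ is always within $n^{-30}$ of $\phi(E)$;*
3. *for $1\le X\le n^2$,*
$$\mathbb P(\gamma(E)\ge X\mid\mathcal L)\ge\frac{\Gamma^{-C_0}}X\,\mathbb P(\gamma(E)\le\Gamma,\ \mathcal C\mid\mathcal L).\tag{3}$$

### 4.2 Peaks of eigenvectors

Consider a $z$-regular graph on $n$ vertices containing disjoint copies of this resonator, indexed by $k$. Their configurations are independent, and the rest of the graph is fixed. By (2), each eigenvector determines a vector $w=(w_k)$.

**Proposition 4.** *Suppose each resonator has at most $K$ vertices, where $K$ is an integer with $\log n\le K\le\Gamma$. With probability $1-o(1)$, every unit eigenvector with energy in $\mathcal G$ and $\|w\|^2\ge\Gamma^{-1/2}$ satisfies $\|\mathbf x\|_\infty\ge\Gamma^{-C}$.*

*Proof.* Put $\vartheta=\Gamma^{-C_0-4}\ge n^{-2}$. Call an eigenvector as in the statement *flat* if $(1+\gamma_k(\lambda))|w_k|^2\le\vartheta$ for every $k$. If it is not flat, then by (2) it has mass at least $\vartheta/2$ on one resonator and its triple, which gives the claimed bound. It therefore suffices to exclude flat eigenvectors on the event that all the $\mathcal C_k$ hold. This event has probability $1-o(1)$.

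Let $\mathcal V$ be the orthogonal complement of all the hidden spaces, and let $B$ be the compression of $A$ to $\mathcal V$. Functions in $\mathcal V$ agree on the three copies of each circuit vertex, so $B$ does not depend on the configurations. The component $\mathbf v\in\mathcal V$ of a unit eigenvector satisfies
$$(\lambda-B)\mathbf v=\sum_k\sin\phi_k(\lambda)\,\Pi_k^*w_k,\qquad\Pi_k\mathbf v=\cos\phi_k(\lambda)\,w_k,\tag{4}$$
and $\|w\|^2\le z+1$. Here and below we identify $\mathbb C$ with $\mathbb R^2$.

*Step 1: fixing the energy.* A resonator has at most $2^K$ configurations. For each of them, $\phi$ has total variation at most $\pi K$, and $\gamma$ is rational of degree at most $2K$. So $\mathcal G$ is a union of at most $2^Kn^{32}$ nondegenerate closed intervals on each of which, for every configuration, $E$ and $\phi$ vary by at most $n^{-30}$ and $\min(\gamma,n^3)$ varies by at most $1$.

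Fix one interval and an energy $E$ in it to which Proposition 3 applies. Define
$$\Theta(\mathbf v,w)=\Big((E-B)\mathbf v-\sum_k\sin\hat\phi_k\,\Pi_k^*w_k,\ \ (\Pi_k\mathbf v-\cos\hat\phi_k\,w_k)_k\Big).$$
Let $\mathcal N$ be the span of the right singular vectors of $\Theta$ with singular value at most $n^{-20}$. This space is determined by the labels $\mathcal L_k$. By (4), a unit eigenvector with energy in our interval has $\|\Theta(\mathbf v,w)\|\le Cn^{-30}$, once the signs of the $w_k$ are chosen to match the representatives of the $\hat\phi_k$ modulo $\pi$. Thus $(\mathbf v,w)$ is within $Cn^{-10}$ of $\mathcal N$.

*Step 2: there are few possible vectors $w$.* This is an estimate of Wegner–Minami type [17]. Fix distinct indices $k_1,\dots,k_K$. Let $\mathcal A_j$ be the event that some unit vector satisfies
$$\|\Theta(\mathbf v,w)\|\le n^{-20},\qquad w_{k_i}=0\ \ (i<j),\qquad|w_{k_j}|\ge n^{-4}.$$
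This event does not depend on $\hat\phi_{k_i}$ for $i<j$.

Fix all phases except $\hat\phi_{k_j}$. Suppose that two values $\varphi,\varphi'$ of this phase admit such vectors, $(\mathbf v,w)$ and $(\mathbf v',w')$. The symmetry of $B$ gives
$$|\sin(\varphi-\varphi')\,\langle w_{k_j},w'_{k_j}\rangle|\le Cn^{-20}.$$
Among any three lines in the plane, two meet at an angle of at most $\pi/3$. So among any three admissible values, two are within $Cn^{-12}$ of each other. The admissible values are therefore covered by two arcs of length $Cn^{-12}$, and $\mathcal A_j$ has conditional probability at most $2n^{-2}$.

Integrate out $\hat\phi_{k_1},\hat\phi_{k_2},\dots$ in this order, and sum over the choices of indices. The probability that some sequence satisfies all of $\mathcal A_1,\dots,\mathcal A_K$ is at most $(2/n)^K$.

Outside this event, a greedy choice of the indices stops before $K$ of them are found. It leaves a subspace of codimension at most $2K$ in $\mathcal N$ whose unit vectors have $|w_k|<n^{-4}$ for all $k$. The vectors $w$ of our eigenvectors thus lie within $Cn^{-7/2}$ of a subspace of dimension at most $2K$. Hence there is a set $\mathcal W$, determined by the labels and of size at most $n^{8K}$, such that each of these vectors is within $n^{-3}$ of some $\hat w\in\mathcal W$.

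*Step 3: each candidate resonates.* Condition on the labels and fix $\hat w\in\mathcal W$. Put
$$\mathcal I=\{k:n^{-2}\le|\hat w_k|^2\le2\vartheta\},\qquad X_k=2\vartheta/|\hat w_k|^2\in[1,n^2]\quad(k\in\mathcal I).$$
Let $\mathbf 1_k$ be the indicator of $\{\gamma_k(E)\le\Gamma\}\cap\mathcal C_k$, and let $Z=\sum_{k\in\mathcal I}|\hat w_k|^2\mathbf 1_k$.

Suppose that a flat eigenvector has $\|w-\hat w\|\le n^{-3}$. Flatness and Step 1 give $\gamma_k(E)<X_k$ for all $k\in\mathcal I$. The indices outside $\mathcal I$ contribute $O(1/n)$ to $\|w\|^2$. The indices with $\gamma_k(E)>\Gamma$ contribute $O(1/\Gamma)$, because $\sum_k\gamma_k(\lambda)|w_k|^2\le1$. Hence $Z\ge\Gamma^{-1/2}/2$.

Take $\tau=\Gamma^4/4$, so that $2\tau|\hat w_k|^2=\Gamma^{-C_0}/X_k\le1$. By (3),
$$\mathbb E\big[e^{\tau|\hat w_k|^2\mathbf 1_k};\ \gamma_k(E)<X_k\,\big|\,\mathcal L_k\big]\le1+2\tau|\hat w_k|^2\,\mathbb E[\mathbf 1_k|\mathcal L_k]-\mathbb P(\gamma_k(E)\ge X_k|\mathcal L_k)\le1.$$
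By independence and Markov's inequality, the conditional probability that such an eigenvector exists is at most $\exp(-\Gamma^{7/2}/8)$. Summing over $\mathcal W$ and over the intervals bounds the failure probability by
$$2^Kn^{32}\big[(2/n)^K+n^{8K}e^{-\Gamma^{7/2}/8}\big]=o(1).\qquad\square$$

## 5. Construction of the Graphs

It remains to build an expander of large girth on which most eigenvectors have $\|w\|^2\ge\Gamma^{-1/2}$.

### 5.1 Probes

A *probe* is the following forest, with a resonator attached to each of several triples. Start with three triples $\{a_i,a_i',a_i''\}$, $i=1,2,3$, and a vertex $a_*$. Add the edges $a_1'a_2'$ and $a_3'a_*$. Give $a_*$ and each $a_i$ their own $q$ new neighbors, and give each $a_i'$ its own $q-1$ new neighbors.

Call these new vertices and the $a_i''$ *marked*. List the marked vertices in any order, and let every three consecutive ones form a further triple. With the resonators attached, the marked vertices have degree at most $4$, and the other vertices of the forest have degree $z$. The probe has girth at least $g$.

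**Lemma 5.** *Suppose a $z$-regular graph contains a probe whose edge $a_1'a_2'$ has been replaced by $a_1'u$ and $a_2'u'$. Let $A\mathbf x=\lambda\mathbf x$ with $|\lambda|\le2\sqrt q$. Then the entries of $\mathbf x$ at $a_1',a_2',u,u'$ have modulus at most $C_z\max|w_k|$, where $k$ runs over the resonators of this probe.*

*Proof.* We work up to errors $O(\max|w_k|)$. By (2), $\mathbf x$ is constant on each triple and on the three copies of each root $o$. So it takes a single value $\bar x$ on all marked vertices and on all $a_i,a_i'$. Subtracting the eigenvector equations at $a_i$ and $a_i'$ shows that the remaining neighbor of $a_i'$ also has value $\bar x$. These neighbors are $u,u'$ and $a_*$. The equation at $a_*$ now reads $\lambda\bar x=z\bar x$, so $\bar x=0$. $\square$

### 5.2 A random lift

Take one probe with all fluxes zero. Join each of its missing half-edges to the root of a new *cap*, a complete $q$-ary tree of depth two. The leaves of a cap have $q^3$ free half-edges in total. Call one leaf of each cap its *terminal*.

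Use four half-edges of each cap, none at the terminal, to join the caps along a $4$-regular expander. Declare all remaining half-edges to be half-loops. The edges that leave a cap are called *outer*. This defines a $z$-regular base graph $Y$. A circuit has at least as many plugs as vertices, so a fraction at least $c_z$ of the vertices of $Y$ are terminals.

The size bound in Proposition 3 does not depend on $\Gamma$. We may therefore fix an integer $K\le e^{Cg}$ with $K\ge\max(|Y|,z^{2g},e^{C_0g})$ for every admissible $\Gamma$, and then set
$$\Gamma=K^{22},\qquad p=K^{-2},\qquad\eta=K^{-4}.$$
Choose an even $N$ with $n=N|Y|\in[n_0/2,n_0]$. By taking the constant in Theorem 1 large, we may assume that $N$ exceeds any fixed power of $K$. Also $\log n\le e^g\le K$.

A *lift* consists of $N$ copies of the probe and of each cap. Each outer edge is replaced by a bijection between the copies of its ends. Each half-loop is replaced by a perfect matching on the copies of its vertex. The following lemma is proved in Appendix B.

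**Lemma 6.** *There is a lift $G_0$ of girth at least $g$, with adjacency matrix $A_0$, such that:*

1. *for each cap, the $z'=q^3-q-4\ge20$ matchings not at the terminal form a graph on $N$ points whose nontrivial eigenvalues have modulus at most $2\sqrt{z'-1}+3<z'$;*
2. *all but $o(n)$ terminals $u$ satisfy $\mathbf 1_I(A_0)_{uu}\le C_z|I|$ for every interval $I$ of length at least $\eta$.*

### 5.3 Sampling the terminals

Greedily choose $\lceil pn\rceil$ copies of the edge $a_1'a_2'$ at mutual distance at least $g$. This is possible because $pn\,z^{g+2}=o(N)$.

Fix one half-loop at each terminal of $Y$. Among the edges above these half-loops, let $\mathcal M$ consist of those that are at distance at least $g$ from the chosen probe edges and whose ends both satisfy Lemma 6(2). Then $\mathcal M$ is a matching, and its vertex set $T$ has $|T|\ge c_zn$.

Select each edge of $\mathcal M$ independently with probability $p$, and let $S$ be the set of ends of the selected edges. Write $P_I=\mathbf 1_I(A_0)$. Apply the Bernstein inequality with $b=C\eta$, $\sigma^2=Cp\eta$ and $t=pK^{-1/4}$. With probability $1-o(1)$,
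$$\|P_I(\mathbf 1_S-p\mathbf 1_T)P_I\|\le pK^{-1/4}\quad\text{for all }I=[j\eta,(j+3)\eta],\ j\in\mathbb Z,\tag{5}$$
and at most $pn$ edges are selected. Fix such a selection.

Switch each selected edge $uu'$ with its own chosen probe edge, creating $a_1'u$ and $a_2'u'$. Finally, give the resonators arbitrary configurations. Call the resulting graph $G$.

**Lemma 7.** *For all configurations, $G$ has girth at least $g$ and gap $\kappa(z)>0$.*

*Proof.* First keep all fluxes zero. Suppose that a cycle shorter than $g$ uses a new edge. Follow the cycle away from the probe end of that edge until it next uses a new edge. All other switched edges are at distance at least $g$, so we have traced a path in $G_0$ between $a_1'$ and $a_2'$ that avoids the edge joining them. This contradicts the girth of $G_0$. Changing the fluxes does no harm, since a short cycle through a closing edge cannot leave its resonator.

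For the gap, put $\mathcal E_\pm(f)=\sum_{uv}(f_u\pm f_v)^2$, the sum running over the edges of $G$. Let $V_0$ be the set of roots of caps. Let $V_1$ be the set of resonator vertices other than plug leaves.

Ignore the closing edges, and orient the circuits and plug trees away from $o$. Each vertex of $V_1$ has at least two children and at most one parent. Each plug leaf has three parents and is adjacent to $V_0$. Comparing $f$ with its average over two children gives
$$\|f\|_{V_1}\le2^{-1/2}\|f\|_{V_1}+C_z\|f\|_{V_0}+C_z\mathcal E_-(f)^{1/2}.$$
Every vertex is within distance two of $V_0\cup V_1$. Therefore
$$\|f\|^2\le C_z\big(\mathcal E_\pm(f)+\|f\|_{V_0}^2\big),\tag{6}$$
where the case of $\mathcal E_+$ follows by applying the case of $\mathcal E_-$ to $|f|$.

Each matching edge in Lemma 6(1) gives a path of length five between two vertices of $V_0$, and each edge of $G$ lies on boundedly many of these paths. Since five is odd, the lower eigenvalue bound gives $\|f\|_{V_0}^2\le C_z\mathcal E_+(f)$.

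The upper eigenvalue bound shows that, on $V_0$, the squared distance from $f$ to its averages over the copies of each cap is at most $C_z\mathcal E_-(f)$. The expander joining the caps compares these averages with their mean $\bar f$ in the same way. Hence $\|f-\bar f\|_{V_0}^2\le C_z\mathcal E_-(f)$. Together with (6), these two estimates give the gap at both ends of the spectrum. $\square$

**Lemma 8.** *For all configurations, every unit eigenvector of $G$ with $|\lambda|\le2\sqrt q$ satisfies $\|\mathbf x\|_T\le CK^5\|w\|+o(1)$.*

*Proof.* Let $\mathbf v$ be its component in $\mathcal V$, which equals $\mathbf x$ outside the resonators. By (4), $\|(A-\lambda)\mathbf v\|\le C\|w\|$. The fluxes do not affect $A\mathbf v$, so $(A-A_0)\mathbf v$ involves only the entries at the ends of switched edges. Lemma 5 now gives
$$\|(A_0-\lambda)\mathbf v\|+\|\mathbf v\|_S\le C\|w\|.$$
Choose $I$ in (5) whose middle third contains $\lambda$. Then $\|\mathbf v-P_I\mathbf v\|\le C\|w\|/\eta$, and
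$$\|P_I\mathbf v\|_T^2\le p^{-1}\|P_I\mathbf v\|_S^2+o(1)\le Cp^{-1}\eta^{-2}\|w\|^2+o(1).\qquad\square$$

### 5.4 Proof of Theorem 1

Choose configurations for which the conclusion of Proposition 4 holds. Lemma 7 gives the girth and the gap. Take any orthonormal eigenbasis. By (1) and the Kesten–McKay law, all but $o(n)$ of its vectors have energy in the band and satisfy $\|\mathbf x\|_T^2\ge c_z$. By Lemma 8, these vectors have $\|w\|^2\ge K^{-11}=\Gamma^{-1/2}$. Those with energy in $\mathcal G$ therefore satisfy $\|\mathbf x\|_\infty\ge\Gamma^{-C}\ge e^{-C'g}$.

It remains to count those with energy outside $\mathcal G$. Let $\chi:\mathbb R\to[0,1]$ be $g^2$-Lipschitz, equal to one on the part of the band outside $\mathcal G$, and supported within $g^{-2}$ of that set. Lemma 6(2) gives $\|\mathbf 1_T\chi(A_0)\|_{\rm HS}^2\le(C_z\delta+o(1))n$. There are $O(q^{-\ell}n)$ closing edges, so
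$$\|\chi(A)-\chi(A_0)\|_{\rm HS}^2\le g^4\|A-A_0\|_{\rm HS}^2\le Cg^4(q^{-\ell}+p)n=o(n).$$
Consequently $\sum_j\chi(\lambda_j)^2\|\mathbf x_j\|_T^2\le(C_z\delta+o(1))n$. At most $(C_z\delta+o(1))n$ of our vectors thus have energy outside $\mathcal G$. Choosing $\delta$ small in terms of $z$ and $\epsilon$ completes the proof. $\square$

## 6. Discussion

For $z\ge4$, the value $3$ found in [1] cannot be derived from tree-like geometry and expansion, even for the median eigenvector and even up to a factor $n^{1-\epsilon}$. The same examples show that these hypotheses give no power saving on $\|\mathbf x\|_r$ for typical eigenvectors, for any $r>2$. In particular, a numerical finding that $\log\mathrm{IPR}/\log n$ is close to one for almost all modes is compatible with quantum ergodicity.

The result has several limits. We prove that most eigenvectors have a high peak, not that most of their mass lies on a small set. Our graphs have a fixed gap, but unlike those of [9, 10] they are not near-Ramanujan. The construction does not cover $z=3$, where the leaves of a plug have no spare edge. Finally, the largest possible typical IPR at girth $g$, in the range of Theorem 1, lies between $ne^{-Cg}$ and $Cn/g^2$. We do not know its true dependence on $g$.

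## Appendix A. Construction of the Random Circuit

We prove Proposition 3. Once the circuit is fixed, we discard the finitely many energies at which, in some configuration, $E-H$ or a block eliminated below is singular, or a ratio used below is zero or infinite. The constants $C$ in this appendix do not depend on $C_0$, which is chosen last.

### A.1 Links and tuners

Write $E=2\sqrt q\cos\theta$ and $\omega=\ell\theta\bmod\pi$, and put
$$\nu_j=\frac{\sin(\omega+j\theta)}{\sqrt q\,\sin(\omega+(j+1)\theta)},\qquad\text{so that}\qquad\nu_{j+1}=\frac1{E-q\nu_j}.$$
Eliminating a plug from $E-H$ subtracts $\nu_0$ from the diagonal entry of its circuit vertex. Eliminating a pendant complete $q$-ary tree of depth $j-1$, together with its plugs, subtracts $\nu_j$. For now we treat $(\theta,\omega)\in[0,\pi]^2$ as free parameters. Off a null set, $(E,\nu_0)$ are smooth coordinates on this square.

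Our circuit consists of *nodes* joined by *links*. A link is a complete $q$-ary tree of depth $h$, with its root joined to one node and one of its leaves joined to another. Consider the inverse of its matrix after its plugs have been eliminated. Let $b_0,b_1$ be the diagonal entries at the root and at that leaf, and let $t$ be the entry between them. The chosen leaf has one plug fewer than the others, so the resolvent identity gives
$$t=(1-\nu_0b_1)\,\nu_1\cdots\nu_{h+1}=(1-\nu_0b_1)\,q^{-(h+1)/2}\frac{\sin(\omega+\theta)}{\sin(\omega+(h+2)\theta)}.$$
After the links are eliminated, adjacent nodes are coupled by $-t$, multiplied by a phase if there is a flux. Each node has a diagonal entry $\alpha=E-i\nu_0-i'b_0-i''b_1$ with $0\le i,i',i''\le z$.

For fixed $\nu_0$, the functions $b_1$ and $1/\alpha$ of $E$ are Stieltjes transforms of finitely supported probability measures. By Boole's identity, such a transform exceeds $y$ in modulus on a set of measure $2/y$. Thus $t/\alpha\to0$ in measure as $h\to\infty$. Also $t\ne0$ almost everywhere.

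We can therefore fix $h$, and an open set of parameters of measure as close to $\pi^2$ as we like, on which
$$c<|t|<C,\qquad|\nu_0|,|b_0|,|b_1|<C,\qquad100<|\alpha/t|<C$$
for all these $\alpha$. If $\theta/\pi$ is irrational, the $\nu_j$ are dense in $\mathbb R$. So, given a constant $C'$, we can shrink the open set slightly and fix $j_0$ so that $\nu_1,\dots,\nu_{j_0}$ come within $1/8$ of every point of $[-C',C']$.

Take a finite union $\Omega$ of closed rectangles that nearly fills this set. Let $\mathcal G$ be the set of energies with $(\theta,\ell\theta\bmod\pi)\in\Omega$, with isolated points removed. It is a union of $O(\ell)$ intervals. The curve $(\theta,\ell\theta\bmod\pi)$ equidistributes as $\ell\to\infty$, so $\mathcal G$ has the required measure.

From now on $E\in\mathcal G$. Put $\beta_u=\alpha_u/t$, and let $y_u$ be the ratio of $\psi_u$ to the value of $\psi$ at the parent node. Away from cycles,
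$$y_u=\Big(\beta_u-\sum_{u'\text{ child of }u}y_{u'}\Big)^{-1}.\tag{A1}$$
If $u$ has at most two children, whose ratios have modulus at most $1$, then $c\le|y_u|\le1/98$. Links are directed away from the root, and cyclically around cycles. For a node with one incoming and one outgoing link, write $\beta_u=\Lambda+\Lambda^{-1}$, where $99\le|\Lambda|\le C$.

Some special nodes will also carry a *tuner*. This is a path $u_0,\dots,u_k$ starting at the node $u_0$, in which each $u_i$ has a pendant tree realizing one of $\nu_1,\dots,\nu_{j_0}$. Eliminating the tuner makes the diagonal entry of the node equal to the continued fraction $\alpha_0-1/(\alpha_1-1/(\cdots-1/\alpha_k))$. If $C'$ is large, each $\alpha_i$ can be placed within $1/8$ of any point of a prescribed bounded interval.

Given a target $X_0\in[-|t|,|t|]$, choose the $\alpha_i$ successively with $\alpha_i-X_i\in[\frac14,\frac12]$, where $X_{i+1}=1/(\alpha_i-X_i)\in[2,4]$. By backward induction, the tail of the continued fraction starting at $i$ lies in $[X_i,X_i+4^{i-k}]$. Hence, for every $E\in\mathcal G$, one of the $j_0^{k+1}$ tuners brings $\beta_{u_0}$ within $C4^{-k}$ of any prescribed point of $[-1,1]$.

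### A.2 Dials

Let $s\in[20e^g,40e^g)$ and $D\in[e^{10g},2e^{10g})$ be powers of two, and put $W=De^{-2g}$. A *dial* is a complete binary tree of nodes with $sD$ leaves, each of which lies on its own ring of nodes. For each $i\le s$ there are $D$ rings with $g+i$ nodes. One edge of each ring is a closing edge. The depth of the tree is between $g$ and $Cg$.

The digits $\xi_1,\dots,\xi_s\in\{0,\dots,D\}$ are independent, with weights proportional to $e^{-|\xi_i-D/2|/W}$. The first $\xi_i$ rings with $g+i$ nodes carry nonzero flux. Let $F(\xi)$ be the ratio at the root of the dial, and let $F_*$ be its value when all digits equal $D/2$.

We also take an auxiliary variable $\zeta\in[-1,1]$ with density proportional to $\exp(-e^{2g}|\zeta|)$, and put $\tilde F=F+n^{-40}\zeta$. Call the dial *central* if $|\zeta|\le1/2$ and all $|\xi_i-D/2|\le D/4$. Since $\log n\le e^g$, a dial is central with probability at least $1-n^{-100}$.

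**Lemma 9.** *There is $\rho=\rho(E)\in[e^{-Cg},1]$ such that:*

1. *$\mathbb P(\tilde F\in J,\text{ central})\le C\,\mathbb P(\tilde F\in J+\tau)$ for all Borel sets $J$ and all $|\tau|\le4\rho$;*
2. *$\mathbb P(F\in J)\le e^{Cg}|J|$ for all intervals $J$ with $|J|\ge n^{-10}$;*
3. *$\mathbb P(F\in J)\ge c|J|$ for all such intervals contained in $[F_*-\rho,F_*+\rho]$.*

*Proof.* Put $U_j=(\Lambda^{j+1}-\Lambda^{-j-1})/(\Lambda-\Lambda^{-1})$. A leaf on a ring with $j$ nodes and flux $\varphi$ has
$$1/y=\beta_{\rm leaf}-2(U_{j-2}+\cos\varphi)/U_{j-1}=\beta_{\rm leaf}-2/\Lambda+O(99^{-g}).$$
Turning the flux on changes $1/y$ by exactly $3/U_{j-1}$.

By (A1), the ratios at any given depth agree up to a factor $1+O(99^{-g})$, over all nodes and configurations. Moreover, a change in the ratio of one child is passed to its parent $u$ multiplied by the old and the new values of $y_u$. Therefore, whatever the other digits are, raising $\xi_i$ by one changes $F$ by
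$$r_i(1+\text{error}),\qquad|\text{error}|\le Cg\,99^{-g}\le e^{-4g},\tag{A2}$$
where $r_i=r\Lambda^{-i}$ and $e^{-Cg}\le|r|\le1$. Set $\rho=W|r_1|$. Since $|F|\le1/98$ in all configurations, $\rho\le1$.

For (1), we define integer shifts $k_i$, each depending only on $\xi_1,\dots,\xi_{i-1}$. We want the residuals
$$Q_i(\xi)=F\big(\xi+(k_1,\dots,k_i,0,\dots,0)\big)-F(\xi)-\tau$$
to satisfy $|Q_i|\le2e^{-4g}D|r_i|$ for all central $\xi$ and all $i\ge1$. We start from $Q_0=-\tau$.

Let $\xi^0$ be $\xi$ with its digits of index at least $i$ replaced by $D/2$. By (A2) we can choose $k_i$ with
$$|Q_i(\xi^0)|\le|r_i|,\qquad|k_i|\le2|Q_{i-1}(\xi^0)|/|r_i|+1.$$
Now move from $\xi^0$ to $\xi$. This takes at most $D/4$ steps in each digit $j\ge i$, and by (A2) each step changes $Q_i$ by at most $2e^{-4g}|r_j|$. The required bound on $Q_i$ follows.

We obtain $|k_1|\le9W$, and $|k_i|\le Ce^{-2g}W$ for $i>1$. Thus $\sum|k_i|\le10W$, all shifted digits stay in range, and $|Q_s|\le n^{-50}$. The map $(\xi,\zeta)\mapsto(\xi+k,\ \zeta-n^{40}Q_s)$ adds exactly $\tau$ to $\tilde F$. It is injective because it is triangular, and it changes the probability density by a factor of at most $e^{11}$. This proves (1).

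Part (2) is trivial if $|J|\ge\rho$. Otherwise, apply (1) to at least $\rho/|J|$ disjoint translates of the $n^{-40}$-neighborhood of $J$.

For (3), note that $\mathbb E|F-F_*|\le1.1\rho$ by (A2). So with probability at least $1/3$ the dial is central and $|\tilde F-F_*|\le2\rho$. Cover this range by $O(\rho/|J|)$ translates of the middle third of $J$, and apply (1). $\square$

### A.3 Assembly

Let $d_0=\lceil\log\Gamma\rceil$. The root $o$ is a node whose children are a dial, with value $F$, and a node $o'$. The children of $o'$ are a dial, with value $F'$, and the first of a path of $d_0$ nodes. Let $y$ be the ratio at this first node. The path leads to a complete binary tree of nodes, of depth $O(g)$.

Fix a tuner length $k=O(g)$ for which the tuning error is at most $\rho/2$ throughout $\mathcal G$. For every tuner of this length and every integer $d\in[d_0,e^g]$, attach to a separate leaf of the binary tree a path of $d$ nodes, followed by a *cavity*. A cavity is a node that carries this tuner and has one child, a dial. Its degree is four.

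The circuit has at most $e^{Cg}$ vertices, whatever the value of $\Gamma$. All dials are independent, and $\mathcal C$ is the event that all of them are central. The equations at $o$ and $o'$ give
$$\cot\phi=t(\beta_o-F-y_{o'}),\qquad y_{o'}=(\beta_{o'}-F'-y)^{-1}.\tag{A3}$$

*Proof of Proposition 3(1).* Apply Lemma 9(2) to $F'$. This gives $|y_{o'}|\le n^3$ except with probability $e^{Cg}n^{-3}$. When $|y_{o'}|\le n^3$, we have $|\partial\phi/\partial F|\ge cn^{-6}$ for $|F|\le1$. So $\phi\in J$ confines $F$ to at most two intervals of length $Cn^{-4}$. A second use of Lemma 9(2) completes the proof.

*Proof of Proposition 3(2).* Take $\mathcal L=(F,\tilde F'+y)$. By (A3), $\cot\phi$ is a Möbius function of $F'+y$ with bounded coefficients and determinant $\pm t$. Thus $\phi$ is a $C$-Lipschitz function of $F'+y$, and $\mathcal L$ determines it to within $Cn^{-40}$.

*Proof of Proposition 3(3).* Let $\mathcal Y$ be the event $|y-1/\Lambda|\le\rho$. We first show that $\gamma\le\Gamma$ implies $\mathcal Y$. Number the nodes along the first path so that $o'$ has index $0$. Then
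$$\psi_{d_0+1}-\psi_{d_0}/\Lambda=\Lambda^{d_0}(\psi_1-\psi_0/\Lambda).$$
Off $\mathcal Y$ we have $|\psi_1-\psi_0/\Lambda|\ge c\rho(|\psi_0|+|\psi_1|)\ge c\rho|w|$, where the last step uses the equations at $o'$ and $o$. Hence $\gamma\ge c\rho^2\Lambda^{2d_0}>\Gamma$ if $C_0$ is large.

Next we find an event $\mathcal R\subset\mathcal Y$, depending only on the dials of the cavities, such that
$$\gamma\ge X\text{ on }\mathcal R,\qquad\mathbb P(\mathcal R)\ge\Gamma^{-C}/X.\tag{A4}$$
Consider a cavity behind a path of $d$ nodes. Give the leaf of the binary tree index $0$, and the cavity index $d+1$. Put $\Delta=\beta_{\rm cav}-F_{\rm cav}-1/\Lambda$, where $F_{\rm cav}$ is the value of its dial. With the normalization $\psi_{d+1}=1$,
$$\psi_j=\frac{\Delta}{1-\Lambda^{-2}}\Lambda^{d-j}+\Big(1-\frac{\Delta}{\Lambda-\Lambda^{-1}}\Big)\Lambda^{j-d-1}.$$
Call the cavity *quiet* if $|\Delta|\ge\Lambda^{2-2d}$. In that case the second term at $j=0$ is at most $2|\Lambda|^{-3}$ times the first in modulus, and so $|\psi_1/\psi_0|\le1$. Call a quiet cavity *excited* if $|\Delta|\le2\Lambda^{2-2d}$. In that case $|\psi_0|\le3|\Lambda|^{2-d}$.

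By Lemma 9(2) and a union bound, all cavities are quiet with probability at least $1/2$, provided $C_0$ is large. On this event, (A1) shows that every ratio between $o$ and the leaves of the binary tree has modulus in $[c,1/98]$. It follows that $|y-1/\Lambda|\le98^{-2d_0}\le\rho$, and that $|\psi|\ge\Gamma^{-C}|w|$ at each of these leaves. If, in addition, a cavity behind $d$ nodes is excited, then $\gamma\ge\Gamma^{-C}\Lambda^{2d}$.

Take the least $d\ge d_0$ for which this lower bound is at least $X$. Then $\Lambda^{2d}\le\Gamma^CX\le n^3$, so $d\le e^g$. Among the cavities with this $d$, choose one with $|\beta_{\rm cav}-F_*-1/\Lambda|\le\rho/2$. By Lemma 9(3), it is excited with probability at least $c\Lambda^{2-2d}$. Let $\mathcal R$ be the event that it is excited and all other cavities are quiet. Independence gives (A4).

Finally, let $J$ be a Borel set of labels. In the next display, $y_0$ ranges over the numbers with $|y_0-1/\Lambda|\le\rho$. The dials at $o$ and $o'$ are independent of each other and of the cavities, so Lemma 9(1) gives
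$$\begin{aligned}\mathbb P(\mathcal L\in J,\ \gamma\le\Gamma,\ \mathcal C)&\le\sup_{y_0}\mathbb P\big((F,\tilde F'+y_0)\in J,\ \text{the dial at }o'\text{ is central}\big)\\&\le C\inf_{y_0}\mathbb P\big((F,\tilde F'+y_0)\in J\big)\\&\le C\,\mathbb P(\mathcal L\in J,\ \mathcal R)/\mathbb P(\mathcal R).\end{aligned}$$
Together with (A4), this proves (3). $\square$

## Appendix B. Estimates for the Random Lift

We prove Lemma 6. Start with independent uniform bijections and matchings. Double edges count as cycles of length two.

### B.1 Local density of states

As $N\to\infty$, the lift converges locally to an infinite graph, with adjacency operator $A_\infty$, in which all outer edges and matching edges are bridges. This graph has girth at least $g$.

The $q$ half-loops at a terminal unfold into a $q$-regular tree, and the graphs hanging from the vertices of this tree are disjoint and isomorphic. By the Schur complement formula, the Green function at a terminal is therefore that of the $q$-regular tree, evaluated at another point of the upper half-plane. Since $q\ge3$, this tree has a bounded spectral density. Hence, for every terminal $u$ and every real $E$,
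$$f_E(A_\infty)_{uu}\le C_z,\qquad f_E(\lambda)=\frac{\eta}{(\lambda-E)^2+\eta^2}.\tag{B1}$$

We transfer this bound to finite $N$ by the polynomial method of Chen, Garza-Vargas, Tropp and van Handel [18]. By Jackson's theorem there is a polynomial $f$ of degree at most $r/2$, with $r=O(\eta^{-2})$, such that $|f-f_E|\le1$ on $[-z,z]$. Put
$$\Psi(1/N)=\mathbb E\big(f(A)_{uu}-f(A_\infty)_{uu}\big)^2\le M:=C\eta^{-2}.$$
This is a linear combination of probabilities that two walks in $Y$, of total length at most $r$, both lift to closed walks from $u$.

Split each such event according to the coincidences among the sheets visited. A consistent pattern with $v$ sheets and $k$ prescribed values of the bijections and matchings has $v-1\le k\le r$. Its probability is
$$\frac{(N-1)\cdots(N-v+1)}{\prod_{j=1}^k(N-i_j)},\qquad0\le i_j\le2r.$$
Therefore $P(t)=\Psi(t)\prod_{i=1}^{2r}(1-it)^r$ is a polynomial of degree at most $3r^2$. It satisfies $|P(1/N)|\le M$ for all even $N>2r$, and local convergence gives $P(0)=0$.

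Let $t_0=1/(100r^4)$, and take supremum norms on $[0,t_0]$. Every point of this interval is within $t_0^2$ of some $1/N$ with $N>2r$ even. Markov's polynomial inequality gives $\|P'\|\le18r^4\|P\|/t_0$, so $\|P\|\le M+0.18\|P\|$. Thus $\|P'\|\le CMr^8$, and $\Psi(1/N)\le K^C/N$ for our value of $N$.

Sum over the terminals and over $E\in\eta\mathbb Z\cap[-z,z]$, and use (B1). With probability $1-o(1)$, all but $K^C$ terminals satisfy $f_E(A)_{uu}\le C_z$ for all these $E$. This bound implies the estimate in Lemma 6(2).

The conclusion survives any $K^C$ switchings, with larger constants. Indeed, by the resolvent identity each switching changes $f_E(A)$ by at most $4\eta^{-2}$ in trace norm.

### B.2 Removal of short cycles

Call a cycle short if its length is less than $g$. For each cap, consider the multigraph on $N$ points formed by all of its matchings. With probability $1-o(1)$, the following three statements hold.

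- The lift and these multigraphs contain at most $K^C$ short cycles in total. Indeed, a short walk that does not close in the infinite graph closes in the random one with probability $O(g^2/N)$.
- In each multigraph the short cycles are vertex-disjoint. Two that meet would contain a path of length less than $2g$ with two additional edges, and the expected number of such subgraphs is at most $K^C/N$.
- For each of the at most $K$ caps, the $z'$ matchings not at the terminal satisfy the bound of Friedman's theorem.

In each multigraph, switch one edge of every short cycle with an edge of the same matching. Choose the partner at distance at least $g$ from all short cycles and all earlier switchings. This creates no short cycle in the multigraph. The switchings are vertex-disjoint, so they change the adjacency matrix of any subfamily of the matchings by at most $2$ in norm. Thus Lemma 6(1) holds, and the lift of each cap has girth at least $g$.

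Each new edge lies on at most $z^g$ short cycles of the whole lift, so at most $K^C$ short cycles remain. Each of them contains an outer edge. Switch that edge with another edge above the same edge of $Y$, chosen at distance at least $g$ and lying on no short cycle. This destroys a short cycle, creates none, and leaves the matchings unchanged. After at most $K^C$ steps we obtain $G_0$. $\square$
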